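# Convergence and Sharp Rates in Repeated Non-atomic Routing Games with Partial Signaling and Monotone Latencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the repeated routing game of Zhu and Savla. The network state is i.i.d., part of a continuum of agents receives private route recommendations, and these participating agents disobey at a rate set by their average regret. The known convergence theorem covers parallel links, polynomial latencies, obedient signals, one pooled regret, and one forecasting model for the other agents. We prove that the flows of the participating agents converge round by round, almost surely, on every multi-commodity network with bounded, continuous, monotone latencies. The signal is arbitrary, regrets may be pooled or private, and the other agents need only have no regret. If regret is kept for every route swap, the limit is the recommended flow exactly when the signal is obedient. Under the original forecasting model and Lipschitz latencies, the mean square error in round $k$ is $O(1/k)$. If, in addition, there is one pooled regret and the link latencies are smooth with positive slopes, we find the limit law of the regret when obedience binds and the noise is non-degenerate. It shows that this rate is sharp.

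## I. Introduction

A navigation service usually knows more about current road conditions than its users, and it can use this advantage to shape traffic through private route recommendations. Information design [2] identifies the recommendation policies, or *signals*, that work in a single round. They are the *obedient* ones, under which no agent expects to gain by deviating. Commuters, however, judge a service by how its advice has turned out, and they share the roads with drivers who do not use it. One would like to know whether the resulting flows settle, where they settle, and how fast.

Zhu and Savla [1] posed this question as a repeated non-atomic game. The participating agents pool their regret against one fixed alternative to obeying, and they disobey in proportion to it. The remaining agents best respond to an exponentially smoothed forecast of this behavior. Theorem 1 of [1] states that the participating agents' flows converge almost surely to the recommended ones, for parallel links, polynomial latencies and an obedient signal. It gives no rate. General latencies, multiple destinations, randomized signals and more general decision rules were left open. To our knowledge this is still the strongest result for these dynamics. The follow-up [3] is experimental, the implementation results of [4] are static, and [5] concerns a planner who learns compliance.

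General results on learning in non-atomic games do not settle the question. When all agents have no regret, play approaches equilibrium in a time-averaged sense [6]–[8]. Convergence of the trajectory is known for particular families of dynamics followed by the whole population, for example in [9], [10]. Here we want convergence of the actual play of one part of the population, while the play of the other part need not converge.

We assume i.i.d. states and bounded, continuous, monotone latencies, and prove the following.

1. On any network and for any signal, the participating agents' flows converge almost surely whenever the other agents have no regret (Theorem 1). Regrets may be pooled or private, and may be kept against any finite list of deviations. The response to regret may be any smooth convex-gradient rule, including that of [1] and the logit rule. An explicit error bound holds in all rounds simultaneously.
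2. For Lipschitz latencies, the forecasting model of [1], and either of these two rules, the squared error is $O(1/k)$ in mean and $O(\log\log k/k)$ almost surely (Theorem 2).
3. For the decision rules of [1] and smooth link latencies with positive slopes, both orders are attained when obedience binds and the noise is non-degenerate. We compute the constants and the limit law. When obedience is strict, disobedience stops after finitely many rounds (Theorem 3).

The proofs use a Bregman function familiar from regularized learning and a diffusion approximation familiar from stochastic approximation. Appendix A credits these ideas.

Section II sets up the model and Section III states the results. Section IV gives examples that mark their limits, and Section V concludes. The proofs of the numbered results are in the Appendix.

We use the following notation. The probability simplex in $\mathbb R^n$ is $\mathcal P_n$, and $[n]=\{1,\dots,n\}$. The Euclidean norm is $|\cdot|$, and $[\cdot]^+$ is the coordinatewise positive part. Sums over $t<k$ start at $t=1$. The letter $C$ denotes deterministic constants that may depend on the model but not on the round.

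## II. Model

### A. Non-atomic Routing Game with Partial Signaling

A unit volume of agents travels over $n$ routes. We write $i\sim j$ if routes $i$ and $j$ join the same source-destination pair. The state $\omega$ has law $\mu_0$ on an arbitrary measurable space. Under the route flow $f\in\mathcal P_n$, the vector of route latencies is $\ell_\omega(f)$.

**Assumption 1.** The map $\ell_\omega(f)$ takes values in $[0,1]^n$, is measurable in $\omega$ and continuous in $f$, and satisfies
$$(\ell_\omega(f)-\ell_\omega(f'))\cdot(f-f')\ge0,\qquad f,f'\in\mathcal P_n. \tag{1}$$

The main example is that of *additive* latencies, $\ell_\omega(f)=A^T\tau_\omega(Af)$. Here $A$ is the link-route incidence matrix, every link lies on some route, and each link latency $\tau_{\omega,e}$ is non-negative, continuous and non-decreasing. Assumption 1 also allows asymmetric interactions between links. We call the latencies *Lipschitz* if they are Lipschitz in $f$, uniformly in $\omega$.

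The participating agents (P-agents) form groups $c\in[N]$ of volumes $\nu_c>0$, with $\nu=\sum_c\nu_c\le1$. A group may consist of the participants of one source-destination pair, or of all participants together. A signal is a measurable map $\omega\mapsto(\pi^c_\omega)_c$, where $\pi^c_\omega\in\mathcal P_n$ is the distribution of recommendations in group $c$. Randomized signals are included by appending the planner's random draw to $\omega$.

The non-participating agents (B-agents) have fixed demands of total volume $1-\nu$. Their feasible route flows form a polytope $Y$.

The signal is *obedient* if there is $y\in Y$ such that, with $f_\omega=\sum_c\nu_c\pi_\omega^c+y$, for all $c$ and all $i\sim j$,
$$\mathbb E\big[\pi^c_{\omega,i}\,(\ell_{\omega,i}(f_\omega)-\ell_{\omega,j}(f_\omega))\big]\le0,\qquad y_i\,\mathbb E\big[\ell_{\omega,i}(f_\omega)-\ell_{\omega,j}(f_\omega)\big]\le0. \tag{2}$$

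### B. Repeated Game Setting

The states $\omega(1),\omega(2),\dots$ are i.i.d. with law $\mu_0$. After round $k$, the vector $\ell(k)$ of realized route latencies is made public.

*1) Route choice model for P-agents.* Group $c$ has a list of $J$ *deviations*. These are row-stochastic matrices $P^c_1,\dots,P^c_J$ that move flow only within source-destination pairs. For $i\sim j$, the *swap* $i\to j$ is the deviation that replaces route $i$ by route $j$ and leaves the other recommendations unchanged.

An agent is a point $a=(c,\xi_0,\xi_1,\dots)$. The population measure $\alpha$ gives mass $\nu_c$ to group $c$, and within each group it makes the $\xi_k$ independent and uniform on $[0,1]$. In round $k$, agent $a$ is recommended the route $i_a(k)$ obtained by comparing $\xi_k$ with the cumulative sums of $\pi^c_{\omega(k)}$.

Each group is either *pooled* or *private*. In a pooled group, let $q_a(k)=\pi^c_{\omega(k)}$, so that agents use the experience of the whole group. In a private group, let $q_a(k)$ be the unit vector of route $i_a(k)$, so that each agent uses her own recommendations only. Regrets evolve by
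$$u_{a,j}(k)=q_a(k)^T(I-P_j^c)\,\ell(k),\qquad j\in[J], \tag{3}$$
$$m_a(k+1)=\frac{k}{k+1}m_a(k)+\frac1{k+1}u_a(k). \tag{4}$$
The initial value $m_a(1)\in[-1,1]^J$ is any measurable function of $(c,\xi_0)$ that is constant on each pooled group. All $m_a(k)$ then lie in $[-1,1]^J$.

The agent draws her route from row $i_a(k)$ of $Q^c(\theta_a(k))$, where
$$\theta_a(k)=g_c(m_a(k)),\qquad Q^c(\theta)=I+\sum_{j\in[J]}\theta_j(P^c_j-I). \tag{5}$$
Let $\Theta^c$ be the compact convex set of $\theta\in[0,1]^J$ for which $Q^c(\theta)$ has non-negative entries, and let $\Theta=\prod_c\Theta^c$.

**Assumption 2.** There is $M>0$ such that each $g_c$ is $(1/M)$-Lipschitz, is the gradient of a convex function $\Phi_c:\mathbb R^J\to\mathbb R$, and maps $[-1,1]^J$ into $\Theta^c$.

We single out two examples, each with a parameter $M_c\ge M$.

- The *regret rule* is $g_c(m)=[m]^+/M_c$, with $M_c$ large enough for the range condition. It suffices that $M_c\ge J$.
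- The *logit rule* is the gradient of $M_c\log(1+\sum_je^{m_j/M_c})$.

Let $\theta^c(k)$ be the average of $\theta_a(k)$ over group $c$, and let $\theta(k)=(\theta^c(k))_c\in\Theta$. Since $\theta_a(k)$ does not depend on $\xi_k$, the flow of the P-agents is
$$x(k)=x_{\omega(k)}(\theta(k)),\qquad x_\omega(\theta)=\sum_c\nu_c\,Q^c(\theta^c)^T\pi^c_\omega. \tag{6}$$
In particular, $x_\omega(0)$ is the recommended flow.

For $z=(\theta,y)\in\Theta\times Y$, put $f_\omega(z)=x_\omega(\theta)+y$ and
$$u^c_{\omega,j}(z)=(\pi^c_\omega)^T(I-P_j^c)\,\ell_\omega(f_\omega(z)),\qquad U(z)=\mathbb E\,u_\omega(z),\qquad L(z)=\mathbb E\,\ell_\omega(f_\omega(z)). \tag{7}$$
The maps $U$ and $L$ are continuous by dominated convergence.

*2) Route choice model for B-agents.* The B-agents choose $y(k)\in Y$ without seeing $\omega(k)$. Formally, there is a filtration $(\mathcal F_k)$ such that $\omega(1),\dots,\omega(k-1)$ and $y(k)$ are $\mathcal F_k$-measurable, and $\omega(k)$ is independent of $\mathcal F_k$. With $z(k)=(\theta(k),y(k))$, we have $\ell(k)=\ell_{\omega(k)}(f_{\omega(k)}(z(k)))$. The regret of the B-agents is
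$$R(k)=\max_{y\in Y}\sum_{t<k}L(z(t))\cdot(y(t)-y). \tag{8}$$
They have *no regret* if $\limsup_kR(k)/k\le0$ almost surely.

Replacing $L(z(t))$ by $\ell(t)$ changes (8) by $o(k)$ almost surely, by the martingale law of large numbers at each vertex of $Y$. So the condition holds if the B-agents form finitely many subpopulations, each running a Hannan consistent algorithm. It is automatic when $\nu=1$.

To describe the behavior assumed in [1], define the set of equilibrium responses to $\theta$ by
$$\mathcal Y(\theta)=\{y\in Y:\ L(\theta,y)\cdot(y'-y)\ge0\ \text{ for all }y'\in Y\}. \tag{9}$$
It is non-empty by Brouwer's theorem. The *forecast rule* is
$$y(k)\in\mathcal Y(\hat\theta(k)),\qquad \hat\theta(k+1)=\hat\theta(k)+\beta(k+1)\big(\theta(k)-\hat\theta(k)\big), \tag{10}$$
where $\hat\theta(1)\in\Theta$ and $0<\beta_{\min}\le\beta(k)\le1$. The response may be selected in any $\mathcal F_k$-measurable way.

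**Remark 1.** The model of [1] has parallel links, finitely many states, polynomial latencies, one pooled group, $J=1$, the regret rule and the forecast rule. Its constant $m_{\max}$ is chosen to bound the latencies, and dividing by it gives our normalization with $M=1$. We normalize signals to unit mass.

## III. Convergence Analysis and Discussion

Assumptions 1 and 2 hold in all numbered results. For group-indexed vectors, let $\langle\theta,\theta'\rangle=\sum_c\nu_c\,\theta^c\cdot\theta'^c$, with norm $\|\cdot\|$. Substituting (6) into (1) and taking expectations gives
$$\begin{aligned}G(z,z')&:=(L(z)-L(z'))\cdot(y-y')-\langle U(z)-U(z'),\theta-\theta'\rangle\\&=\mathbb E\big[(\ell_\omega(f_\omega(z))-\ell_\omega(f_\omega(z')))\cdot(f_\omega(z)-f_\omega(z'))\big]\ \ge0.\end{aligned} \tag{11}$$

We first identify the limit. Call $z_*=(\theta_*,y_*)$ a *rest point* if
$$y_*\in\mathcal Y(\theta_*)\quad\text{and}\quad\theta_*^c=g_c(m_*^c)\ \text{ for all }c,\qquad\text{where }m_*=U(z_*). \tag{12}$$

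**Proposition 1.** For every signal, rest points exist, and they all have the same $\theta_*$. If every group uses the regret rule, then:

(a) $\theta_*=0$ if and only if $U(0,y)\le0$ for some $y\in\mathcal Y(0)$. Obedience implies this condition. The two are equivalent if every group's list contains all swaps.

(b) $\|\theta_*\|\le\|[U(0,y)]^+\|/M$ for every $y\in\mathcal Y(0)$.

The next lemma shows that the forecast rule is a special case of no-regret behavior. It does not require the response to be unique or continuous.

**Lemma 1.** Under the forecast rule, $\|\theta(k)-\hat\theta(k)\|\le C/k$, and
$$\rho(k):=\max_{y\in Y}L(z(k))\cdot(y(k)-y)\to0.$$
Hence the B-agents have no regret. If the latencies are Lipschitz, then $\rho(k)\le C/k$.

Fix a rest point $z_*$. We measure the error at the level of individual agents, by
$$\Delta(k)=\int|\theta_a(k)-\theta^c_*|^2\,d\alpha.$$
Jensen's inequality gives $\|\theta(k)-\theta_*\|^2\le\Delta(k)$. By (6) and the Cauchy–Schwarz inequality,
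$$\sum_{i\in[n]}\big|x_i(k)-x_{\omega(k),i}(\theta_*)\big|\le2\sqrt{J\Delta(k)}. \tag{13}$$

Let $D_c(m,m')=\Phi_c(m)-\Phi_c(m')-g_c(m')\cdot(m-m')$. A convex function with $(1/M)$-Lipschitz gradient satisfies [11, Theorem 2.1.5]
$$\frac M2|g_c(m)-g_c(m')|^2\le D_c(m,m')\le\frac1{2M}|m-m'|^2. \tag{14}$$
Therefore both
$$V(k)=\int D_c(m_a(k),m_*^c)\,d\alpha\qquad\text{and}\qquad\tilde V(k)=\int D_c(m_*^c,m_a(k))\,d\alpha$$
are at least $M\Delta(k)/2$. Finally, put
$$G(k)=G(z(k),z_*),\qquad r(k)=L(z(k))\cdot(y(k)-y_*),$$
$$\zeta(k)=\big\langle\theta(k)-\theta_*,\ u_{\omega(k)}(z(k))-U(z(k))\big\rangle.$$

**Lemma 2.** Suppose that $m_a(k+1)=(1-\gamma)m_a(k)+\gamma u_a(k)$ for all $a$, where $\gamma\in(0,1]$. Then
$$V(k+1)\le V(k)+\gamma\big(r(k)+\zeta(k)-V(k)-\tilde V(k)-G(k)\big)+\frac{2J\gamma^2}{M}. \tag{15}$$
Moreover, $\zeta(k)$ is a bounded martingale difference, and for all real $s$,
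$$\mathbb E[e^{s\zeta(k)}\mid\mathcal F_k]\le e^{s^2J\Delta(k)/2}. \tag{16}$$

The B-agents enter the drift in (15) only through $r(k)$, whose partial sums are at most $R(k)$, and through $-G(k)\le0$. This leads to the main result.

**Theorem 1.** Consider (3)–(6) with any signal and any initial regrets.

(a) For every behavior of the B-agents and every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\Delta(k)\le\frac{2R(k)}{Mk}+\frac{4J\,(1+\log(k/\delta))}{M^2k}\qquad\text{for all }k\ge1. \tag{17}$$

(b) If the B-agents have no regret, then almost surely $\Delta(k)\to0$ and $x(k)-x_{\omega(k)}(\theta_*)\to0$.

(c) Suppose that the B-agents have no regret and every group uses the regret rule. If the signal is obedient, then almost surely
$$x(k)-\sum_c\nu_c\pi^c_{\omega(k)}\to0. \tag{18}$$
If the signal is not obedient and every group's list contains all swaps, then (18) fails almost surely.

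By Remark 1 and Lemma 1, part (c) contains Theorem 1 of [1]. The constants in (17) depend on the model only through $J$ and $M$.

For additive latencies we can also describe the regrets and the total link flows.

**Proposition 2.** Suppose that the latencies are additive and the B-agents have no regret. The following hold almost surely.

(a) The regret vector of each pooled group $c$ converges to $m_*^c$. If the group uses the regret rule and all coordinates of $m_*^c$ are negative, then $\theta^c(k)=0$ for all large $k$.

(b) If all link latencies are strictly increasing, then the time average of $|A(x(k)+y(k))-Af_{\omega(k)}(z_*)|$ tends to zero. Under the forecast rule, this quantity itself tends to zero.

For the forecast rule and Lipschitz latencies, (17) gives the order $\log k/k$. The logarithm can be removed.

**Theorem 2.** Suppose that the latencies are Lipschitz, each group uses the regret rule or the logit rule, and the B-agents use the forecast rule. For every signal there is $C$ such that
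$$\sup_k\mathbb E\,e^{k\Delta(k)/C}\le C,\qquad\limsup_{k\to\infty}\frac{k\Delta(k)}{\log\log k}\le C\quad\text{almost surely}.$$
In particular, $\mathbb E\Delta(k)=O(1/k)$.

To obtain exact asymptotics, we return to the decision rules of [1], still on an arbitrary network.

**Assumption 3.** There is one group. It is pooled, has one deviation $P$, and uses $g(m)=[m]^+/M$. The B-agents use the forecast rule. The latencies are additive, and each $\tau_{\omega,e}$ is continuously differentiable on $[0,1]$, with derivative in a fixed interval $[\tau_-,\tau_+]\subset(0,\infty)$.

In this setting $m(k)$ and $\theta(k)$ are scalars, and $\theta(k)$ is the fraction of P-agents who use the deviation.

**Lemma 3.** Under Assumption 3, all $y\in\mathcal Y(\theta)$ have the same link flow $w(\theta)=Ay$, and $w$ is Lipschitz. The function $h(\theta)=U(\theta,y)$, $y\in\mathcal Y(\theta)$, has right derivative $-Mb$ at zero, where
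$$b=\frac1{\nu M}\min_{\eta\in\mathcal K}\mathbb E\big[(d_\omega+\eta)^TH_\omega(d_\omega+\eta)\big]\ \ge0. \tag{19}$$
Here:

- $d_\omega=\nu A(P^T-I)\pi_\omega$;
- $H_\omega$ is the diagonal matrix of latency slopes at the link flow $v_\omega=\nu A\pi_\omega+w(0)$;
- $\mathcal K$ is the cone generated by $F-w(0)$, where $F$ is the face of $AY$ on which $w\mapsto\mathbb E[\tau_\omega(v_\omega)]\cdot w$ is minimal.

Thus $b$ measures the congestion caused by disobedience that the B-agents cannot offset by rerouting. We also need a deterministic comparison.

**Lemma 4.** Let $b\ge0$, and let real sequences $S,X,\phi$ satisfy
$$S(k)-X(k)=\phi(k)-b\sum_{t<k}\frac{[S(t)]^+-[X(t)]^+}{t},\qquad k\ge1.$$
Then $|S(k)-X(k)|\le C_b\max_{t\le k}|\phi(t)|$, where $C_b$ depends only on $b$.

Under Assumption 3, let $u^0_\omega=u_\omega(0,y)$ with $y\in\mathcal Y(0)$. This is the one-round regret under full obedience. Let $m_0=h(0)$ be its mean and $\sigma^2$ its variance.

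**Theorem 3.** Let Assumption 3 hold.

(a) If $m_0<0$, then almost surely $\theta(k)=0$ for all large $k$.

(b) If $m_0>0$, then almost surely $\theta(k)\to\theta_*\in(0,m_0/M]$.

(c) If $m_0=0$ and $\sigma>0$, then $\sqrt k\,m(k)$ converges in distribution to the law with density
$$p(x)\propto\exp\Big(-\frac{x^2+2b\,([x]^+)^2}{2\sigma^2}\Big). \tag{20}$$
With $p_+=1/(1+\sqrt{1+2b})$, we have
$$\mathbb P(\theta(k)>0)\to p_+,\qquad k\,\mathbb E\,\theta(k)^2\to\frac{p_+\,\sigma^2}{M^2(1+2b)},$$
and almost surely
$$\limsup_{k\to\infty}\sqrt{\frac{k}{2\log\log k}}\ \theta(k)=\frac{\sigma}{M\sqrt{1+2b}}.$$

**Remark 2.** Part (c) shows that neither order in Theorem 2 can be improved. The binding case matters because an optimal signal can lie on the boundary of the obedience constraints. The argument in [1] for $\nu<1$ uses tolerances proportional to $|m_0|$, so it does not reach this case. Our proofs do not rely on it.

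## IV. Examples

The first three examples have two parallel links and one pooled group. The group uses the regret rule with $J=M=1$, the planner always recommends link 1, and $P$ exchanges the links. The state is uniform on $\{-1,1\}$.

*(a) A binding constraint.* Take $\nu=1$, $\ell_{\omega,1}=(1+\omega+f_1)/3$ and $\ell_{\omega,2}=(2+f_2)/3$. Then $u(k)=(\omega(k)-2\theta(k))/3$, so $m_0=0$, $\sigma=1/3$ and $b=2/3$. The signal is obedient and $\theta(k)\to0$. Even so, the probability that a positive fraction disobeys in round $k$ tends to $1/(1+\sqrt{7/3})\approx0.396$.

*(b) The term $R(k)/k$ in (17) has the right order.* Keep $\ell_{\omega,1}$, and take $\nu=1/2$ and $\ell_{\omega,2}=(1+f_2)/3$. The signal is obedient with $y=(0,1/2)$. Fix $s\in(0,1/2)$ and let the B-agents play $y_1(k)=k^{-s}/2$. Then
$$u(k)=\big(\omega(k)+k^{-s}-\theta(k)\big)/3.$$
With $c_s=1/(4-3s)<1$, the sequence $X(k)=c_sk^{1-s}$ satisfies
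$$X(k)=\frac13\sum_{t<k}\big(t^{-s}-X(t)/t\big)+O(1).$$
Apply Lemma 4 with $S(k)=km(k)$ and $b=1/3$. Since $\sum_{t<k}\omega(t)=o(k^{1-s})$, we get $\theta(k)\sim c_sk^{-s}$ almost surely.

Hence $L_1(z(k))-L_2(z(k))\sim(1-c_s)k^{-s}/3$, and the maximum in (8) is eventually attained at $y_1=0$. It follows that
$$\frac{R(k)}k\sim\frac{1-c_s}{6(1-2s)}\,k^{-2s},\qquad\Delta(k)\sim\frac{c_s^2}{2}\,k^{-2s}.$$

*(c) Monotonicity cannot be dropped.* Take $\nu=1$, $\ell_{\omega,1}=\min(1,3f_2)$ and $\ell_{\omega,2}=1/4$. The signal is obedient, with regret $-1/4$ under full obedience. But $m(1)=3/4$ gives $\theta(k)=3/4$ for every $k$.

*(d) Discounting.* A simulation in [1] suggests that convergence may survive when past regrets are discounted. In general it survives only approximately.

**Proposition 3.** Replace (4) by $m_a(k+1)=\lambda m_a(k)+(1-\lambda)u_a(k)$, where $\lambda\in(0,1)$. Almost surely,
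$$\limsup_{k\to\infty}\frac1k\sum_{t<k}\Delta(t)\le\frac{2J(1-\lambda)}{M^2}+\limsup_{k\to\infty}\frac{R(k)}{Mk}.$$
If Assumption 3 holds and $\mathbb P(u^0_\omega>0)>0$, then almost surely $\theta(k)$ does not converge to zero.

The second statement can apply even when $m_0<0$. For instance, change the prior in example (a) to $\mathbb P(\omega=1)=1/3$.

## V. Conclusion

With monotone latencies, regret-driven obedience converges on every network and for every signal, provided the non-participating agents have no regret. Their regret bounds the error up to a term of order $\log k/k$. For the decision rules of [1] and smooth link latencies with positive slopes, the sign of $m_0$ determines whether disobedience stops, fades or persists.

The analysis uses independent states, a continuum of agents, fixed participation and a public report of all route latencies. Relaxing these conditions remains open, as does the limit law when several regrets bind at once.

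## Appendix

### A. Connection to Regret Matching and Stochastic Approximation

With swaps as deviations, the regret rule is the rule of [12], with the recommendation in place of the previous action. Responses given by the gradient of a potential appear in [13], and the logit rule is a form of smooth fictitious play, as in [14]. The step of adding two variational inequalities and using monotonicity appears, for polynomial latencies, in the proof of Lemma 1 of [1].

The vector $\theta_a(k)$ maximizes $\theta\cdot m_a(k)-\Phi_c^*(\theta)$, where $\Phi_c^*$ is the convex conjugate. So (4)–(5) is an instance of regularized dual averaging [15], and $D_c$ is a Fenchel coupling in the sense of [16]. The additional point here is that $kV(k)$ telescopes against the unweighted regret of the B-agents. This turns their time-averaged guarantee into a guarantee for the P-agents in each round.

Non-normal limits for stochastic approximation with a drift that is not differentiable at its root go back to Kersting [17]. See [18] for constant step sizes. Theorem 3 derives such a limit for the coupled routing dynamics and identifies its parameters. Lemma 3 follows the standard sensitivity analysis of polyhedral variational inequalities [19].

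### B. Proof of Proposition 1

The map
$$(\theta,y)\mapsto\big((g_c(U^c(\theta,y)))_c,\ \operatorname{proj}_Y(y-L(\theta,y))\big)$$
is continuous from $\Theta\times Y$ to itself, and its fixed points are the rest points. Brouwer's theorem gives existence.

If $y\in\mathcal Y(\theta)$ and $y'\in\mathcal Y(\theta')$, then adding the two inequalities (9) gives $(L(z)-L(z'))\cdot(y-y')\le0$. By (11),
$$\langle U(z)-U(z'),\theta-\theta'\rangle\le0. \tag{21}$$
On the other hand, (14) gives
$$(g_c(m)-g_c(m'))\cdot(m-m')=D_c(m,m')+D_c(m',m)\ge M|g_c(m)-g_c(m')|^2. \tag{22}$$
For two rest points, (21) and (22) yield $M\|\theta-\theta'\|^2\le0$. So $\theta_*$ is unique.

(a) Under the regret rule, $(0,y)$ is a rest point exactly when $y\in\mathcal Y(0)$ and $U(0,y)\le0$. The second condition in (2) says that $y\in\mathcal Y(0)$. Each coordinate of $U(0,y)$ is a non-negative combination of the left sides of the first condition in (2). For a swap, it is exactly one of these left sides. This proves both claims about obedience.

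(b) Apply (21) to $z_*$ and $(0,y)$. Since $\theta_*\ge0$,
$$M\|\theta_*\|^2\le\langle m_*,\theta_*\rangle\le\langle U(0,y),\theta_*\rangle\le\|[U(0,y)]^+\|\,\|\theta_*\|.\qquad\blacksquare$$

### C. Proof of Lemma 1

By (4) and Assumption 2, $\|\theta(k+1)-\theta(k)\|\le C/k$. The error $e(k)=\theta(k)-\hat\theta(k)$ therefore satisfies
$$\|e(k+1)\|\le(1-\beta_{\min})\|e(k)\|+C/k.$$
Iterating gives
$$\|e(k)\|\le C(1-\beta_{\min})^{k-1}+C\sum_{t<k}\frac{(1-\beta_{\min})^{k-1-t}}{t}.$$
Splitting the sum at $t=k/2$ shows that the right side is $O(1/k)$.

By (9) and (10),
$$0\le\rho(k)\le2\max_i\big|L_i(\theta(k),y(k))-L_i(\hat\theta(k),y(k))\big|.$$
Since $L$ is uniformly continuous on $\Theta\times Y$, the right side tends to zero. It is $O(1/k)$ if the latencies are Lipschitz. Finally, $R(k)\le\sum_{t<k}\rho(t)$. $\blacksquare$

### D. Proof of Lemma 2

We omit the argument $k$ where possible. The definition of $D_c$ gives
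$$D_c(m_a(k+1),m_*^c)=D_c(m_a,m_*^c)+\gamma(\theta_a-\theta_*^c)\cdot(u_a-m_a)+D_c(m_a(k+1),m_a).$$
Since $|u_a-m_a|^2\le4J$, the last term is at most $2J\gamma^2/M$ by (14).

Write $u_a-m_a=(u_a-m_*^c)-(m_a-m_*^c)$ and integrate over the agents. By the equality in (22),
$$\int(\theta_a-\theta_*^c)\cdot(m_a-m_*^c)\,d\alpha=V+\tilde V.$$

Now fix the realization of the states and of the B-agents' flows. Within group $c$, the vector $\theta_a(k)$ is a function of $\xi_0,\dots,\xi_{k-1}$. The vector $u_a(k)$ is a function of $\xi_k$, and its average is $u^c_{\omega(k)}(z)$. Fubini's theorem and (11) give
$$\begin{aligned}\int(\theta_a-\theta_*^c)\cdot(u_a-m_*^c)\,d\alpha&=\zeta+\langle\theta-\theta_*,U(z)-U(z_*)\rangle\\&=\zeta-G+r-L(z_*)\cdot(y-y_*).\end{aligned}$$
This is at most $\zeta-G+r$, because $y_*\in\mathcal Y(\theta_*)$. We obtain (15).

The vector $z(k)$ is $\mathcal F_k$-measurable and $\omega(k)$ is independent of $\mathcal F_k$. Hence $\zeta(k)$ is the conditionally centered version of $\langle\theta-\theta_*,u_{\omega(k)}(z)\rangle$. The latter has absolute value at most $\sqrt{J\Delta(k)}\le J$, and $\Delta(k)$ is $\mathcal F_k$-measurable. Hoeffding's lemma gives (16). $\blacksquare$

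### E. Proof of Theorem 1

(a) Take $\gamma=1/(k+1)$ in (15) and multiply by $k+1$:
$$(k+1)V(k+1)\le kV(k)-\tilde V(k)-G(k)+r(k)+\zeta(k)+\frac{2J}{M(k+1)}. \tag{23}$$
We have $V(1)\le2J/M$, $\sum_{t<k}r(t)\le R(k)$ and $\sum_{t<k}1/(t+1)\le\log k$. Summing (23) therefore gives
$$kV(k)+\sum_{t<k}G(t)\le R(k)+\frac{2J}M(1+\log k)+\sum_{t<k}\Big(\zeta(t)-\frac M2\Delta(t)\Big).$$

Let $s=M/(2J)$. By (16), the process $\exp\big(s\sum_{t<k}(\zeta(t)-M\Delta(t)/4)\big)$ is a non-negative supermartingale starting at 1. By Ville's maximal inequality, it stays below $1/\delta$ with probability at least $1-\delta$. On that event, for all $k$,
$$\frac M2\,k\Delta(k)+\sum_{t<k}G(t)\le R(k)+\frac{2J}M\big(1+\log(k/\delta)\big). \tag{24}$$
Since $G\ge0$, this proves (17).

(b) Almost surely, there is some $\delta>0$ for which (24) holds for all $k$. If the B-agents have no regret, it follows that
$$\Delta(k)\to0,\qquad\frac1k\sum_{t<k}G(t)\to0\qquad\text{almost surely}. \tag{25}$$
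The claim about flows follows from (13).

(c) For an obedient signal, $\theta_*=0$ by Proposition 1, and (b) gives (18).

In the other case, Proposition 1 gives $\theta_*\neq0$. By (6) and (7),
$$\mathbb E\big[\ell_\omega(f_\omega(z_*))\cdot(x_\omega(0)-x_\omega(\theta_*))\big]=\langle m_*,\theta_*\rangle\ge M\|\theta_*\|^2>0.$$
So there is $\varepsilon>0$ such that $|x_\omega(\theta_*)-x_\omega(0)|>\varepsilon$ with positive probability. Almost surely, such states occur infinitely often. Together with (b), this rules out (18). $\blacksquare$

### F. Proof of Proposition 2

Let $\Psi(z)=G(z,z_*)+\|\theta-\theta_*\|$. By (25), the time average of $\Psi(z(k))$ tends to zero almost surely. Under the forecast rule, (11) and (12) give
$$0\le G(k)\le\rho(k)+2\sqrt{J\Delta(k)},$$
so $\Psi(z(k))$ itself tends to zero.

Let $\psi\ge0$ be a continuous function on $\Theta\times Y$ that vanishes wherever $\Psi$ does. By compactness, for each $\varepsilon>0$ there is $C_\varepsilon$ with $\psi\le\varepsilon+C_\varepsilon\Psi$. Hence $\psi(z(k))$ inherits both convergence statements.

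For additive latencies, write $v_\omega=Af_\omega(z)$ and $v^*_\omega=Af_\omega(z_*)$. Then
$$G(z,z_*)=\mathbb E\sum_e\big(\tau_{\omega,e}(v_{\omega,e})-\tau_{\omega,e}(v^*_{\omega,e})\big)(v_{\omega,e}-v^*_{\omega,e}).$$
Every summand is non-negative. So $\Psi(z)=0$ implies that $\theta=\theta_*$ and that $\tau_\omega(v_\omega)=\tau_\omega(v_\omega^*)$ almost surely.

(a) We may therefore take $\psi(z)=|U(z)-m_*|$. For a pooled group, (4) and the martingale law of large numbers give
$$m_a(k)-\frac1k\sum_{t<k}U^c(z(t))\to0.$$
Hence $m_a(k)\to m_*^c$. The second claim follows from the form of the regret rule.

(b) If the link latencies are strictly increasing, then $\Psi(z)=0$ also implies $Ay=Ay_*$. Take $\psi(z)=|Ay-Ay_*|$ and use (13). $\blacksquare$

### G. Proof of Theorem 2

We first find $\kappa\in(0,1]$ such that
$$D_c(m_*^c,m)\ge\kappa\,D_c(m,m_*^c)\qquad\text{for all $c$ and all }m\in[-1,1]^J. \tag{26}$$
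For the logit rule, the Hessian of $\Phi_c$ is continuous and positive definite. Both divergences are then comparable to $|m-m_*^c|^2$ on the cube, which gives (26).

For the regret rule, both sides are sums over coordinates. Let $x$ be a coordinate of $m$, and let $x_*$ be the corresponding coordinate of $m_*^c$. Multiply both divergences by $M_c$. There are three cases.

- If $x$ and $x_*$ are both non-negative or both non-positive, the two divergences are equal.
- If $x_*<0<x$, the left one is $x^2/2+x|x_*|$ and the right one is $x^2/2$.
- If $x<0<x_*$, the left one is $x_*^2/2$ and the right one is $x_*^2/2+x_*|x|\le3x_*/2$.

So it suffices that $\kappa\le x_*/3$ for each of the finitely many positive coordinates $x_*$. This proves (26), and hence $\tilde V\ge\kappa V$.

Put $T(k)=kV(k)\ge0$. By Lemma 1, $r(k)\le\rho(k)\le C/k$. Then (23) gives, for some constant $C_1$,
$$T(k+1)\le(1-\kappa/k)\,T(k)+\zeta(k)+C_1/k.$$
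Let $s=\kappa M/(2J)$. Since $\Delta(k)\le2T(k)/(Mk)$, inequality (16) gives
$$\mathbb E[e^{sT(k+1)}\mid\mathcal F_k]\le\exp\Big(\Big(1-\frac\kappa{2k}\Big)sT(k)+\frac{sC_1}k\Big). \tag{27}$$
By Jensen's inequality, the numbers $a_k=\log\mathbb E\,e^{sT(k)}$ satisfy
$$a_{k+1}\le\Big(1-\frac{\kappa}{2k}\Big)a_k+\frac{sC_1}{k}.$$
By induction, $a_k\le\max(a_1,2sC_1/\kappa)$ for all $k$. Since $k\Delta(k)\le2T(k)/M$, this proves the exponential moment bound.

For each $j\ge1$, (27) also shows that
$$\exp\Big(sT(k)-sC_1\sum_{2^j\le t<k}\frac1t\Big),\qquad k\ge2^j,$$
is a supermartingale. Its initial mean is bounded uniformly in $j$, and the sum is at most 1 for $k\le2^{j+1}$. The maximal inequality gives
$$\mathbb P\Big(\max_{2^j\le k\le2^{j+1}}T(k)\ge\frac2s\log j\Big)\le\frac C{j^2}.$$
By the Borel–Cantelli lemma, $\limsup_kT(k)/\log\log k\le2/s$ almost surely. $\blacksquare$

### H. Proof of Lemma 3

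For $w\in AY$, let $\Lambda(\theta,w)=\mathbb E\,\tau_\omega(\nu A\pi_\omega+\theta d_\omega+w)$. A flow $y\in Y$ lies in $\mathcal Y(\theta)$ exactly when $w=Ay$ satisfies
$$\Lambda(\theta,w)\cdot(w'-w)\ge0\qquad\text{for all }w'\in AY. \tag{28}$$
For two solutions $(\theta,w)$ and $(\theta',w')$, the slope bounds and (28) give
$$\begin{aligned}\tau_-|w-w'|^2&\le(\Lambda(\theta,w)-\Lambda(\theta,w'))\cdot(w-w')\\&\le(\Lambda(\theta',w')-\Lambda(\theta,w'))\cdot(w-w')\le C|\theta-\theta'|\,|w-w'|.\end{aligned}$$
So $w(\theta)$ is unique and Lipschitz. Since $U(\theta,y)$ depends on $y$ only through $Ay$, the function $h$ is well defined and Lipschitz.

Write $\Lambda_\theta=\Lambda(\theta,w(\theta))$. The polytope $AY$ has finitely many vertices, and $\Lambda_\theta\to\Lambda_0$ as $\theta\downarrow0$. Hence, for small $\theta$, every minimizer of $w\mapsto\Lambda_\theta\cdot w$ on $AY$ lies in $F$. In particular $w(\theta)\in F$. The vectors $\eta_\theta=(w(\theta)-w(0))/\theta$ are therefore bounded and lie in the closed convex cone $\mathcal K$.

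Fix $\eta'\in\mathcal K$. For small $\theta$ we have $w(0)+\theta\eta'\in F$. Since $\Lambda_0$ is orthogonal to $\mathcal K$, (28) gives
$$\theta^{-1}(\Lambda_\theta-\Lambda_0)\cdot(\eta'-\eta_\theta)\ge0.$$
Let $\eta$ be a limit point of $\eta_\theta$ as $\theta\downarrow0$. By dominated convergence,
$$\mathbb E[H_\omega(d_\omega+\eta)]\cdot(\eta'-\eta)\ge0\qquad\text{for all }\eta'\in\mathcal K.$$
Thus $\eta$ is the unique minimizer of the strictly convex problem (19), and $\eta_\theta\to\eta$. The choices $\eta'=0$ and $\eta'=2\eta$ give $\mathbb E[H_\omega(d_\omega+\eta)]\cdot\eta=0$.

Finally, $h(\theta)=-\nu^{-1}\mathbb E\big[d_\omega\cdot\tau_\omega(v_\omega+\theta(d_\omega+\eta_\theta))\big]$. Therefore
$$h'(0+)=-\nu^{-1}\,\mathbb E\big[d_\omega^TH_\omega(d_\omega+\eta)\big]=-Mb.\qquad\blacksquare$$

### I. Proof of Lemma 4

Put $e(k)=S(k)-X(k)-\phi(k)$, so that $e(1)=0$. The positive part is non-decreasing and 1-Lipschitz. Hence there are $a_k\in[0,b/k]$ such that
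$$e(k+1)=e(k)-a_k(S(k)-X(k))=(1-a_k)e(k)-a_k\phi(k).$$
For the finitely many $k<b$, this gives $|e(k+1)|\le(1+b)|e(k)|+b|\phi(k)|$. For $k\ge b$, it gives $|e(k+1)|\le\max(|e(k)|,|\phi(k)|)$. The claim follows by induction. $\blacksquare$

### J. Proof of Theorem 3

If $m_0\le0$, then $(0,y)$ is a rest point for every $y\in\mathcal Y(0)$, and $m_*=m_0$. Part (a) thus follows from Proposition 2(a). Part (b) follows from Proposition 1 and Theorem 1(b).

For part (c) we use two classical results.

- *Strong approximation* [20]. The partial sums of bounded, centered i.i.d. variables with variance $\sigma^2$ can be coupled, on an enlarged probability space, with $\sigma$ times a standard Brownian motion so that the difference at time $k$ is $O(\log k)$ almost surely.
- *Motoo's test* [21]. Let $Z$ be a regular diffusion on $\mathbb R$ with finite speed measure and with scale function $\mathsf s$ satisfying $\mathsf s(\pm\infty)=\pm\infty$. Let $\psi$ increase to infinity. The probability that $Z(s)>\psi(s)$ for arbitrarily large $s$ is 1 if $\int^\infty ds/\mathsf s(\psi(s))$ diverges, and 0 if it converges.

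*Step 1: the cumulative regret.* Let $S(k)=km(k)$, so that $S(k+1)=S(k)+u(k)$ and $M\theta(k)=[S(k)]^+/k$. Here $\Delta(k)=\nu\theta(k)^2$, and Theorem 2 gives
$$\mathbb E\,\theta(k)^2\le C/k,\qquad\theta(k)=O\big(\sqrt{\log\log k/k}\big)\ \text{ almost surely}. \tag{29}$$
By Lemma 3, $h(\theta)=-Mb\theta+\theta\varepsilon(\theta)$, where $\varepsilon$ is bounded and $\varepsilon(\theta)\to\varepsilon(0)=0$ as $\theta\downarrow0$.

Let $\tilde u(k)=u(k)-u^0_{\omega(k)}$. The function $u_\omega$ is Lipschitz in $(\theta,Ay)$, uniformly in $\omega$, and $Ay(k)=w(\hat\theta(k))$. Lemmas 1 and 3 give $|\tilde u(k)|\le C(\theta(k)+1/k)$. Since $m_0=0$, they also give
$$\mathbb E[\tilde u(k)\mid\mathcal F_k]=h(\theta(k))+O(1/k)=-b\,\frac{[S(k)]^+}k+\theta(k)\varepsilon(\theta(k))+O(1/k).$$

By (29), the martingale differences $\tilde u(k)-\mathbb E[\tilde u(k)\mid\mathcal F_k]$ have second moments $O(1/k)$. After division by $\sqrt k$, they form a series that converges almost surely. By Kronecker's lemma, their partial sums are $o(\sqrt k)$ almost surely.

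Apply the strong approximation to the variables $u^0_{\omega(k)}$. We obtain a Brownian motion $(W(t))_{t\ge1}$ with $W(1)=0$ such that, almost surely,
$$S(k)=\sigma W(k)-b\sum_{t<k}\frac{[S(t)]^+}t+\sum_{t<k}\theta(t)\varepsilon(\theta(t))+o(\sqrt k). \tag{30}$$

*Step 2: a stationary diffusion.* Let $X$ solve
$$dX=-b\,\frac{[X]^+}t\,dt+\sigma\,dW,\qquad t\ge1,$$
where $X(1)$ has density (20) and is independent of $W$. The process $Z(s)=e^{-s/2}X(e^s)$ satisfies
$$dZ=-\big(Z/2+b[Z]^+\big)\,ds+\sigma\,dW'$$
for another Brownian motion $W'$. Its drift is $\frac{\sigma^2}2(\log p)'$, so $p$ is its invariant density. Hence $X(t)/\sqrt t$ has density $p$ for every $t\ge1$.

In particular, $\mathbb E\,X(t)^4\le Ct^2$. By the equation for $X$, the oscillations
$$\operatorname{osc}_k=\sup_{k\le t\le k+1}|X(t)-X(k)|$$
have bounded fourth moments. By the Borel–Cantelli lemma, they are $o(\sqrt k)$ almost surely. Moreover,
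$$\Big|\int_k^{k+1}\frac{[X(t)]^+}t\,dt-\frac{[X(k)]^+}k\Big|\le\frac{\operatorname{osc}_k}k+\frac{|X(k)|}{k^2},$$
and the right side has mean $O(1/k)$. After division by $\sqrt k$, these errors are almost surely summable. Kronecker's lemma gives, almost surely,
$$X(k)=\sigma W(k)-b\sum_{t<k}\frac{[X(t)]^+}t+o(\sqrt k). \tag{31}$$

*Step 3: comparison.* By (30), (31) and Lemma 4, almost surely,
$$|S(k)-X(k)|\le C\sum_{t<k}\theta(t)\,|\varepsilon(\theta(t))|+o(\sqrt k). \tag{32}$$
By the Cauchy–Schwarz inequality, (29) and bounded convergence, the $t$-th summand has mean $o(t^{-1/2})$. So $(S(k)-X(k))/\sqrt k\to0$ in probability. This proves the limit law (20).

That law has no atom. It gives mass $p_+$ to $(0,\infty)$, and the second moment of its positive part is $p_+\sigma^2/(1+2b)$. The variables $k\theta(k)^2$ are uniformly integrable by Theorem 2. The limits of $\mathbb P(\theta(k)>0)$ and $k\,\mathbb E\,\theta(k)^2$ follow.

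*Step 4: the iterated logarithm.* By the second part of (29), the right side of (32) is $o(\sqrt{k\log\log k})$ almost surely.

The diffusion $Z$ has speed density proportional to $p$ and scale density proportional to $1/p$. Motoo's test therefore applies, and
$$\log\mathsf s(x)\sim\frac{(1+2b)x^2}{2\sigma^2}\qquad\text{as }x\to\infty.$$
For $\psi(s)=a\sigma\sqrt{2\log s/(1+2b)}$ with $a>0$, we get $\mathsf s(\psi(s))=s^{a^2+o(1)}$. The integral in the test diverges for $a<1$ and converges for $a>1$. Thus, almost surely,
$$\limsup_{t\to\infty}\frac{X(t)}{\sqrt{2t\log\log t}}=\limsup_{s\to\infty}\frac{Z(s)}{\sqrt{2\log s}}=\frac\sigma{\sqrt{1+2b}}.$$
Since $\operatorname{osc}_k=o(\sqrt k)$, the same upper limit holds along the integers, and hence for $S(k)$. The claim follows from $\theta(k)=[S(k)]^+/(Mk)$. $\blacksquare$

### K. Proof of Proposition 3

Apply Lemma 2 with $\gamma=1-\lambda$, and use $V+\tilde V\ge M\Delta$. Summing gives
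$$M\sum_{t<k}\Delta(t)\le\frac{V(1)}{1-\lambda}+R(k)+\sum_{t<k}\zeta(t)+\frac{2J(1-\lambda)}M\,k.$$
Since $\sum_{t<k}\zeta(t)=o(k)$ almost surely, the first claim follows.

For the second claim, choose $\varepsilon>0$ with $\mathbb P(u^0_\omega\ge2\varepsilon)>0$, and an integer $T$ with $\lambda^T(1+\varepsilon)\le\varepsilon/2$. Almost surely, there are infinitely many runs of $T$ consecutive rounds in which $u^0_{\omega(k)}\ge2\varepsilon$.

Suppose that $\theta(k)\to0$ along such a realization. Then $\hat\theta(k)\to0$ by (10), and $u(k)-u^0_{\omega(k)}\to0$ by Lemma 3. So $u(k)\ge\varepsilon$ throughout every sufficiently late run. Immediately after each of these runs,
$$m\ge-\lambda^T+(1-\lambda^T)\varepsilon\ge\varepsilon/2.$$
This contradicts $\theta(k)\to0$. $\blacksquare$
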